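\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\CAL}{\mathrm{Cal}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\ind}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\eps}{\epsilon}
\newcommand{\bu}{\bm{u}}
\newcommand{\bp}{\bm{p}}
\newcommand{\by}{\bm{y}}
\newcommand{\bU}{\bm{U}}
\newcommand{\tnu}{\widetilde{\nu}}
\newcommand{\ii}{\mathrm{i}}

\title{The $n^{-3/4}$ Threshold for Robust Rankings\\ by Truthful Calibration Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

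\begin{document}
\maketitle

\begin{abstract}
A calibration error on $n$ samples is truthful if the true label probabilities
minimize its expectation. \citet{lu2025} showed that all truthful errors respect
Blackwell dominance between exactly calibrated predictors, and proposed this as
the reason that truthful errors rank models robustly. For approximately
calibrated predictors, their guarantee covers only three particular quadratic
errors. We determine how much miscalibration can be tolerated by all truthful
errors at once.

Let a multiclass predictor have relative miscalibration at most $\eps$ and
dominate a second predictor by a fixed margin. Assume that its distribution of
reports satisfies a regularity condition, which cannot be dropped. We prove that
no truthful error with values in $[0,1]$ reverses the ranking by more than
$O(\sqrt n)\exp(-\widetilde\Omega(n^{-3}\eps^{-4}))$, and that the exponent is
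optimal up to logarithmic factors. The threshold is therefore $\eps=n^{-3/4}$,
well below the sampling scale $n^{-1/2}$. Polynomially below the threshold,
every reversal is smaller than any inverse polynomial. From the threshold on,
the largest reversal has order $\min\{1,n\eps^2\}$. The main tool is a
distribution-free inequality that replaces the bias--variance decomposition:
under any truthful error, miscalibration $\eps$ costs about as much as revealing
an $n\eps^2$ fraction of the labels would gain, or less. The results apply
equally to every bounded decision problem that depends jointly on $n$
independent labels.
\end{abstract}

\section{Introduction}

A classifier is calibrated when its stated probabilities match the frequencies
that follow them \citep{dawid1982}. Calibration errors estimate the mismatch
from a sample, and one of their main uses is to decide which of two models is
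better. The answer can depend on the error. Even a change in the number of bins
can reverse it \citep{nixon2019,minderer2021}.

\citet{lu2025} connect this instability to incentives. An error is
\emph{truthful} if no report has smaller expected error than the true
conditional distributions \citep{haghtalab2024,hartline2025}. Lu et al.\ prove
that if $f$ and $g$ are calibrated and $f$ Blackwell dominates $g$, then every
truthful error weakly prefers $f$. Such a comparison does not depend on the
bins, the kernel or any other design choice. But trained models are only
approximately calibrated. For these models, Lu et al.\ prove a ranking guarantee
for their own three errors, using an exact bias--variance identity, and they
point out that it is not a statement about truthful errors in general. This
leaves open whether truthfulness itself makes the ranking of imperfect models
robust.

A continuity argument says little here. Miscalibration $\eps$ moves the law of
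$n$ labels by about $\eps\sqrt n$ in total variation. The errors of Lu et al.\
have expectation $O(1/n)$ on calibrated predictors, so the continuity bound
exceeds the quantities being compared unless $\eps\ll n^{-3/2}$. One might hope
instead that rankings survive until miscalibration becomes detectable, at
$\eps\approx n^{-1/2}$. The next example shows that they can fail earlier.

\begin{example}[An outside option]
\label{ex:intro}
An insurer has $n$ customers with claims $y_i\in\{0,1\}$. A predictor $f$
reports $u_i$, uniform on $[0,1]$, when the true probability is
$u_i+\eps u_i(1-u_i)$. The insurer can bear the cost
$(\sum_i(y_i-u_i))^2$ or transfer the risk for a fee of $n/6$. Trusting the
reports, it bears the risk when $V=\sum_iu_i(1-u_i)\le n/6$. Its cost, divided
by $n^2$, is a truthful error.

For small $\eps$, an insurer who knows only the base rate always pays the fee.
With $f$, the option to bear the risk appears to save
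$\E(n/6-V)_+=\Theta(\sqrt n)$. Miscalibration adds a squared bias of
$\Theta(n^2\eps^2)$ and changes the variance by $O(n\eps)$. Hence $f$ is worse
than the base rate once $\eps\gg n^{-3/4}$.
\end{example}

We show that this example is essentially the worst possible. Below $n^{-3/4}$,
no truthful error, however irregular, reverses a strict Blackwell ranking by a
noticeable amount.

Our first contribution is an \emph{exchange inequality} between miscalibration
and information (Theorem~\ref{thm:exchange}). It bounds the cost of
miscalibration $\eps$ by the value, under the same error, of observing about an
$n\eps^2$ fraction of the labels. It holds for every bounded truthful error,
every distribution of reports and every number of classes. As a first
consequence, the approximate ranking guarantee of Lu et al.\ extends to all
truthful errors that agree with a rescaled proper loss on calibrated predictors
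(Corollary~\ref{cor:loss}).

Our second and main contribution is a stability theorem for all truthful errors
(Theorem~\ref{thm:stable}). Let $\Rev_n(f,g)$ be the largest amount by which a
truthful error with values in $[0,1]$ can prefer $g$ to $f$ in expectation.
Suppose that $f$ is $\eps$-calibrated, has a regular distribution of reports,
and dominates $g$ by a fixed margin. We prove the upper bounds in the following
table.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c}
\text{miscalibration of }f & \text{largest reversal }\Rev_n(f,g)\\ \hline
\eps\ge n^{-3/4} & \Theta(\min\{1,n\eps^2\})\\
C/n\le\eps\le n^{-3/4} & n^{\pm O(1)}\exp\bigl(-\widetilde\Theta(n^{-3}\eps^{-4})\bigr)\\
\eps\le c/n & 0
\end{array}
\]
The proof rests on a second observation. The marginal value of information is
the expectation of a nonnegative function of $n$ independent reports. Apart from
rare events, it therefore changes by only a constant factor when the
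distribution of reports moves by $n^{-1/2}$. The information lost in passing
from $f$ to $g$ is thus worth at least as much as extra observations on about an
$n^{-1/2}$ fraction of the samples. This pays for the miscalibration when
$n\eps^2\ll n^{-1/2}$.

Our third contribution is the matching lower bound
(Theorem~\ref{thm:reverse}). It holds for every predictor whose expected
calibration error has order $\eps$, against all calibrated competitors at once.
At the threshold, the reversal can be produced by a uniformly vanishing
correction to a known truthful error, so completeness and soundness do not
prevent it.

These results show how far truthfulness alone explains robust rankings. It
suffices up to miscalibration $n^{-3/4}$. Beyond that point, robustness needs
more structure, and agreement with a proper loss supplies it up to about
$n^{-1/2}$.

\subsection{Related Work}

\paragraph{Truthful Calibration Measures.}
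\citet{haghtalab2024} introduced truthfulness for sequential prediction, and
\citet{qiao2025} studied it for decision-theoretic measures. \citet{gokul2026}
show that exact truthfulness is incompatible with completeness and soundness in
that setting. In the batch setting, \citet{hartline2025} obtain exact
truthfulness from the additivity of variance, and \citet{lu2025} extend this to
multiclass prediction. Theorems~4.1 and~4.3 of the latter paper are the closest
results to ours. The first treats all truthful errors but needs exact
calibration. The second allows miscalibration but treats three errors.

\paragraph{Comparing Predictors by Decisions.}
\citet{degroot1983} applied the order of \citet{blackwell1953} to calibrated
forecasters. For miscalibrated forecasters, \citet{ehm2016} study dominance
under all consistent scores, while U-calibration \citep{kleinberg2023} and the
calibration decision loss \citep{hu2024} measure worst-case regret.
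\citet{feng2025} define the informativeness gap between two binary predictors,
which is $\Rev_1$ up to normalization. They also give a miscalibrated predictor
that dominates the base rate. In these works each decision concerns one outcome.
Calibration errors couple all $n$ samples, and the dependence on $n$ is our
subject.

\paragraph{Techniques.}
Revealing a random set of coordinates to obtain a martingale of posteriors is
familiar from pinning arguments and localization schemes
\citep{montanari2008,chen2022}. Our change of measure uses concentration of a
log-likelihood ratio, as in advanced composition for differential privacy
\citep{dwork2010}. The formula for the derivative of an expectation under a
product measure is of Margulis--Russo type. We combine these tools with a
representation of miscalibration as a tilt of the revealed signals, and with a
stopping rule that keeps the tilt bounded.

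\section{Preliminaries}
\label{sec:prelim}

Labels lie in $\Y=\{1,\dots,k\}$, and $\Delta$ is the simplex over $\Y$. A
predictor $f$ maps a feature $x$, possibly at random, to a report in $\Delta$.
Only the joint law of the report and the label matters. We write $\nu$ for the
law of $f(x)$, $p(u)$ for the law of $y$ given $f(x)=u$, and $\pi$ for the law
of $y$. The recalibration of $f$ is $\bar f(x)=p(f(x))$, and $f$ is calibrated
if $\bar f=f$ almost surely. Logarithms are natural.

\paragraph{Truthfulness.}
An \emph{error} is a Borel function $\CAL:\Delta^n\times\Y^n\to[0,1]$. Other
bounded ranges are handled by rescaling. For $\bp\in\Delta^n$, let
$\CAL(\bu;\bp)$ be the expectation of $\CAL(\bu;\by)$ over independent labels
$y_i\sim p_i$. The error is \emph{truthful} if
\[
 H(\bp):=\CAL(\bp;\bp)\le\CAL(\bu;\bp)\qquad\text{for all }\bu,\bp\in\Delta^n .
\]
This includes the linear-property, classwise and corrected confidence errors of
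\citet{lu2025}. It also includes the loss of any decision-maker who chooses an
optimal action for the reported product distribution. Since $\CAL(\bu;\cdot)$ is
affine in each $p_i$, the minimum $H$ is concave in each $p_i$ separately.

Let $\CAL[f]$ be the expected error of $f$ on $n$ i.i.d.\ samples, and define
\[
 \Rev_n(f,g):=\sup_{\CAL\text{ truthful}}\bigl(\CAL[f]-\CAL[g]\bigr),
 \qquad
 F(\mu):=\int H\,d\mu^{\otimes n}.
\]
Thus $F(\mu)$ is the expected error of a calibrated predictor whose reports have
law $\mu$. Constant errors are truthful, so $\Rev_n\ge0$.

\paragraph{Approximate calibration.}
For $\eps>0$, we call $f$ \emph{$\eps$-calibrated} if
\[
 |p_r(u)-u_r|\le\eps\,u_r\qquad\text{for all $r\in\Y$ and $\nu$-almost all $u$}.
\]
A small uniform bound on the errors of the logits gives a bound of this form.
Our lower bounds need only the largest expected calibration error of an event,
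\[
 \eta(f):=\max_{A\subseteq\Y}\ \E_{u\sim\nu}\Bigl|\sum_{r\in A}(p_r(u)-u_r)\Bigr| .
\]

\paragraph{Dominance with a margin.}
The $\gamma$-erasure of $f$ independently replaces the report by a blank with
probability $\gamma\in(0,1]$. We write $f\succeq_\gamma g$ if some Markov
kernel, applied to the $\gamma$-erasure of $f$, reproduces the joint law of
$(g(x),y)$. By Blackwell's theorem, this says that in every single-sample
decision problem, the information in $g$ is worth at most $1-\gamma$ times the
information in $f$. The predictor $g$ need not be calibrated.

\paragraph{One more observation.}
A \emph{$K$-channel}, for $K\ge1$, is an invertible $k\times k$ stochastic
matrix $Q$ with $\|Q^{-1}w\|_\infty\le K\|w\|_\infty$ for all $w$. It emits the
signal $z$ with probability $Q_{yz}$ when the label is $y$. The identity matrix
is a $1$-channel that reveals the label. For a belief $u$, the signal
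probabilities and posteriors are
\[
 q_u(z):=\sum_yu_yQ_{yz},\qquad u^z_y:=u_yQ_{yz}/q_u(z).
\]
Let $\nu^+$ be the law of $u^z$ when $u\sim\nu$ and $z\sim q_u$, and let
$\sigma:=\nu^+-\nu$. For $t\in[0,1]$, define
\[
 W(t):=F(\nu)-F(\nu+t\sigma).
\]
This is the amount that a calibrated predictor with report law $\nu$ would gain
by observing the signal on each sample with probability $t$. It depends only on
the values of the error on calibrated predictors.

\section{The Cost of Miscalibration under a Truthful Error}
\label{sec:exchange}

A general truthful error has no bias--variance decomposition. The following
inequality serves in its place.

\begin{theorem}[Exchange inequality]
\label{thm:exchange}
Fix a truthful error and a $K$-channel. Let $f$ be $\eps$-calibrated with
$\eps\ge1/n$. Let $J\ge1$ be an integer, put $\delta:=32J^2K^2n\eps^2$, and
suppose that $2^{J+1}\delta\le1$. Then
\begin{equation}
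\label{eq:exchange}
 0\ \le\ \CAL[f]-\CAL[\bar f]\ \le\
 e^4\sum_{j=1}^{J+1}e^{-2^j}\,W(2^j\delta)+e^{-2^{J+1}} .
\end{equation}
\end{theorem}

The weights decay doubly exponentially, so $J=O(\log\log n)$ already makes the
last term negligible. The proof is in Appendix~\ref{app:exchange}. Its starting
point is that the true posterior $p(u)$ is an average of the posteriors reached
from $u$ by an occasional signal, once the signal probabilities are slightly
tilted. When signals arrive at rate $\delta\gg n\eps^2$, the likelihood ratio of
the tilt over the whole batch is usually bounded. When it is not, we reveal more
signals until it is.

\paragraph{Errors with an associated loss.}
On calibrated predictors, each error of \citet{lu2025} has expectation $1/n$
times the risk of a proper loss. For a truthful error, this property already
controls the behavior on approximately calibrated predictors.

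\begin{corollary}
\label{cor:loss}
Fix $d>0$ and let $n$ be large enough in terms of $d$. Suppose that a truthful
error satisfies $F(\mu)=\lambda\int H_0\,d\mu$ for all $\mu$, where
$H_0:\Delta\to[0,1]$ and $\lambda\ge n^{-d}$. If $f$ is $\eps$-calibrated and
$1/n\le\eps\le n^{-1/2}/\log n$, then for every predictor $g$,
\[
 \CAL[f]-\CAL[g]\le\lambda\Bigl(\E H_0(\bar f(x))-\E H_0(\bar g(x))
 +O_d\bigl(n\eps^2(\log\log n)^2\bigr)\Bigr).
\]
\end{corollary}

The rate $n\eps^2$ in these results cannot be improved.

\begin{example}[Signed squared error]
\label{ex:signed}
Let $A$ attain $\eta=\eta(f)$. Write $\hat u=\sum_{r\in A}u_r$ and
$\hat y=\ind{y\in A}$, and let $\chi(u)\in\{\pm1\}$ be the sign of
$\hat p(u)-\hat u$, with ties broken arbitrarily. Consider
$T(\bu;\by)=n^{-2}(\sum_i\chi(u_i)(\hat y_i-\hat u_i))^2$. As in
\citet{hartline2025}, additivity of variance gives
\[
 n^2\,T(\bu;\bp)=\Bigl(\sum_i\chi(u_i)(\hat p_i-\hat u_i)\Bigr)^2+\sum_i\hat p_i(1-\hat p_i).
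\]
So $T$ is truthful, $W(t)\le t/(4n)$, and $T[f]-T[\bar f]\ge\eta^2$.
\end{example}

\section{Blackwell Dominance under Approximate Calibration}
\label{sec:order}

We now remove all structural assumptions on the error. Some assumption on the
predictor is then needed, even for $n=1$. Suppose that $f$ reports $1/4$ or
$3/4$ with equal probability, and that the true probabilities are $1/4+\eps$ and
$3/4-\eps$. A user who may buy a unit bet at price $3/4-\eps/2$ loses $\eps/4$
by trusting $f$, and nothing by using the base rate. Here $f$ is overconfident
at the edge of its range. The next condition says that one more observation
leads to reports that $f$ already makes with comparable probability.

\begin{definition}[Regular predictor]
A predictor is \emph{$K$-regular} if $\nu^+\le K\nu$ for some $K$-channel.
\end{definition}

\begin{example}[Two sources of regularity]
\label{ex:regular}
\leavevmode
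\begin{enumerate}[label=(\roman*)]
\item Suppose that the logit vector, modulo constants, has a density that
changes by at most a factor $M$ when $\log2$ is added to one logit. Take
$Q=(I+\bm1\bm1^\top)/(k+1)$, so that $Q^{-1}=(k+1)I-\bm1\bm1^\top$. The signal
$z$ adds $\log2$ to the $z$-th logit and has probability at most $2/(k+1)$.
Hence $f$ is $2\max\{k,M\}$-regular. This covers every law between two constant
multiples of a Dirichlet law, whose density in logit coordinates is proportional
to $\prod_ru_r^{\beta_r}$.
\item Suppose that, for each class $r$, the predictor reports $r$ with certainty
with probability at least $\E_\nu[u_r]/K$. Taking $Q=I$ shows that $f$ is
$K$-regular, whatever its other reports are.
\end{enumerate}
\end{example}

\subsection{Consequence of Truthfulness: Stability below the Threshold}

\begin{theorem}[Stability of rankings]
\label{thm:stable}
Let $f$ be $\eps$-calibrated and $K$-regular, and let $g$ be any predictor with
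$f\succeq_\gamma g$.
\begin{enumerate}[label=(\alph*)]
\item If $\eps\ge1/n$, $L\ge4$ and
\[
 K^3\,n\eps^2\log^2L\ \le\ 10^{-5}\min\Bigl\{\gamma,\ \frac1{\sqrt{nL}}\Bigr\},
\]
then $\Rev_n(f,g)\le2\sqrt n\,e^{-L}$.
\item If $K^2\eps\le10^{-2}\min\{\gamma,1/n\}$, then $\Rev_n(f,g)=0$.
\item If $4K^2\eps\le\gamma$, then $\Rev_n(f,g)\le10K^4n\eps^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:stable}. Part (a) is the main statement. It
also applies to predictors with smaller miscalibration, after increasing $\eps$
to $1/n$. If $K$ and $\gamma$ are fixed and $\eps\le n^{-3/4-\Omega(1)}$, the
bound is $\exp(-n^{\Omega(1)})$. It then remains negligible for errors of any
polynomial range.

The margin may shrink with $n$, and the requirement $\gamma\gtrsim n\eps^2$ is
necessary. Indeed, let $g$ report $\pi$ with probability $\gamma$ and $\bar f$
otherwise. The error of Example~\ref{ex:signed} has
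$T[f]-T[g]\ge\eta^2-\gamma/(4n)$.

\subsection{Reversals and the Location of the Threshold}

The lower bound uses a bounded version of Example~\ref{ex:intro}. It needs no
regularity.

\begin{theorem}[Size of reversals]
\label{thm:reverse}
There are absolute constants $c,C>0$ with the following property. For every
predictor $f$ with $\eta=\eta(f)\ge400/n$, there is a truthful error $T$ such
that every calibrated predictor $g$ satisfies
\[
 T[f]-T[g]\ \ge\ c\,\min\{1,n\eta^2\}\,\exp\Bigl(-\frac{C}{n^3\eta^4}\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:reverse}. The two theorems give the table in
the introduction.

\begin{corollary}[The $n^{-3/4}$ threshold]
\label{cor:law}
Fix $K,\gamma$ and $\kappa>0$. There are $c,C>0$, depending only on them, such
that the following holds for $n\ge C$. Let $f$ be $K$-regular and
$\eps$-calibrated with $\eta(f)\ge\kappa\eps$. Let $g$ be calibrated with
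$f\succeq_\gamma g$, and put $X=n^{-3}\eps^{-4}$. Then
\begin{align*}
 c\min\{1,n\eps^2\}&\le\Rev_n(f,g)\le C\min\{1,n\eps^2\}
 &&\text{if }\eps\ge n^{-3/4},\\
 c\,n\eps^2e^{-CX}&\le\Rev_n(f,g)\le C\sqrt n\,e^{-cX/\log^4(2X)}
 &&\text{if }C/n\le\eps\le n^{-3/4},
\end{align*}
and $\Rev_n(f,g)=0$ if $\eps\le c/n$.
\end{corollary}

\paragraph{Completeness and soundness do not prevent reversals.}
A sequence of errors is complete if its expectation tends to zero for every
calibrated predictor. It is sound if its expectation is eventually bounded away
from zero for every other predictor. Let $\CAL^0$ be a truthful error with
$\CAL^0[g]\le1/n$ for all calibrated $g$. Examples are the classwise error of
\citet{lu2025} and the averaged two-bin error of \citet{hartline2025}. If
$\eta(f)\ge n^{-3/4}$ and $n$ is large, Theorem~\ref{thm:reverse} gives
$T[f]-T[g]=\Omega(n^{-1/2})$. So for a large absolute constant $C'$, the
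truthful measure
\[
 \CAL^0+C'n^{-1/2}\,T
\]
places $f$ behind every calibrated predictor by at least $1/n$. The correction
vanishes uniformly, so it affects neither completeness nor soundness.

\section{Application to Temperature Scaling}
\label{sec:temperature}

\paragraph{Rare exceptions.}
Theorem~\ref{thm:stable} tolerates rare violations of its assumptions. Suppose
that $f\succeq_\gamma g$, and that the law of $(f(x),y)$ is within total
variation $\beta$ of an $\eps$-calibrated, $K$-regular law. Apply the same
erasure and kernel to the nearby law. The result is within $\beta$ of the law of
$(g(x),y)$. Hence each bound of the theorem holds with an additional term
$2n\beta$.

\paragraph{A Gaussian classifier.}
Let the label be a fair bit, and let $x\sim N(\pm1,1)$ according to the label.
The correct logit is $2x$. Let $f$ use the logit $\ell=2x/(1+\eps)$, so that its
temperature is wrong by $\eps\in(0,1]$. Fix $\gamma$ and a calibrated $g$ with
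$f\succeq_\gamma g$. Since $\eta(f)=\Theta(\eps)$, Theorem~\ref{thm:reverse}
gives $\Rev_n(f,g)=\Omega(n^{-1/2})$ for $\eps\ge n^{-3/4}$.

Now let $\eps\le n^{-3/4-\Omega(1)}$. Put $\beta=\exp(-\log^{3/2}n)$ and
$R=C\sqrt{\log(1/\beta)}$ for a large constant $C$. Mix the density $\phi$ of
$\ell$ with weight $\beta$ of the density $e^{-|\ell|}/2$. Let the true logit be
$(1+\eps)\ell$ for $|\ell|\le R$ and $\ell$ otherwise. The new law is within
$2\beta$ of the old one and is $O(\eps R)$-calibrated. Moreover,
$\phi(\ell\pm\log2)$ is at most $e^{O(R)}\phi(\ell)$ for $|\ell|\le R$, and at
most $\beta e^{-|\ell|}$ for $|\ell|>R$. By Example~\ref{ex:regular}, the new law
is $n^{o(1)}$-regular. Theorem~\ref{thm:stable}(a) with $L=\log^2n$ gives
$\Rev_n(f,g)=n^{-\omega(1)}$.

A temperature fitted on $m$ validation samples typically has error of order
$m^{-1/2}$. In this model, the threshold thus corresponds to a validation set of
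size about $n^{3/2}$ for a test set of size $n$.

\appendix

\section{Limitations}

Like the results of \citet{lu2025}, ours compare expected errors on i.i.d.\
samples. They do not bound the probability of a reversal on one test set. The
upper bounds use a uniform relative bound on miscalibration, up to rare
exceptions, while the lower bound uses an average. They match when these two
quantities have the same order. A factor $\log^4(2X)$ remains between the two
exponents in Corollary~\ref{cor:law}. The constant $K$ may grow with the number
of classes, and we have not optimized the numerical constants or the powers of
$K$. We report no experiments.

\section{Proofs for Section~\ref{sec:exchange}}
\label{app:exchange}

Fix a truthful error. The first lemma restates the argument of
\citet[Theorem~4.1]{lu2025}.

\begin{lemma}
\label{lem:garble}
Suppose that the posterior of the label given some signal has law $\mu$, and
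that a Markov kernel applied to this signal reproduces the law of $(g(x),y)$.
Then $\CAL[g]\ge F(\mu)$. In particular, $\CAL[g]\ge\CAL[\bar g]$.
\end{lemma}

\begin{proof}
Condition on the $n$ signals and the $n$ simulated reports. The labels are then
independent, and their laws are the posteriors $\bp$. By truthfulness, the
conditional expected error is at least $H(\bp)$. Now take expectations. For the
last claim, use $g(x)$ as the signal.
\end{proof}

\subsection{Miscalibration as a Tilt}
\label{app:tilt}

Let $f$ be $\eps$-calibrated, let $Q$ be a $K$-channel, and put $\alpha=K\eps$.
Define $w_u(y)=p_y(u)/u_y-1$, with $w_u(y)=0$ if $u_y=0$, and let
$a_u=Q^{-1}w_u$. For $\nu$-almost every $u$,
\begin{equation}
\label{eq:a}
 \|a_u\|_\infty\le\alpha,\qquad
 \sum_zq_u(z)a_u(z)\,u^z=p(u)-u,\qquad
 \sum_zq_u(z)a_u(z)=0 .
\end{equation}
Indeed, coordinate $y$ of the middle sum is $u_y(Qa_u)_y=u_yw_u(y)$. Summing
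over $y$ gives the last identity. Note also that $\sum_zq_u(z)u^z=u$.

Independently for $i=1,\dots,n$, draw $u_i\sim\nu$, then $z_i\sim q_{u_i}$, and
an independent uniform time $\xi_i\in[0,1]$. In the rest of this appendix and in
Appendix~\ref{app:stable}, expectations of the variables below refer to this
experiment. For $t\in[0,1]$, let
\[
 S_t=\{i:\xi_i\le t\},\qquad
 Z_t=\bigl(\bu,S_t,(z_i)_{i\in S_t}\bigr),\qquad
 U_{t,i}=\begin{cases}u_i^{z_i},&i\in S_t,\\ u_i,&i\notin S_t.\end{cases}
\]
Define the regret from ignoring the revealed signals, and for $t\ge\alpha$ a
nonnegative weight, by
\[
 R_t=\CAL(\bu;\bU_t)-H(\bU_t)\in[0,1],\qquad
 h_t=\prod_{i\in S_t}\Bigl(1+\frac{a_{u_i}(z_i)}t\Bigr).
\]

\begin{lemma}
\label{lem:regret}
The process $R_t$ is a submartingale for the filtration generated by $(Z_t)$,
and $\E R_t=W(t)$. For $t\le1/2$ and $0\le\beta\le\log2$,
\begin{equation}
\label{eq:rate}
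 \E\bigl[e^{\beta|S_t|}R_t\bigr]\le e^{2nt\beta}\,W(2t).
\end{equation}
\end{lemma}

\begin{proof}
Given the history up to time $t'<t$, the vectors $U_{t,i}$ are independent with
means $U_{t',i}$. The function $\CAL(\bu;\cdot)-H$ is convex in each argument.
Applying Jensen's inequality to one argument at a time proves the submartingale
property. Since $\CAL(\bu;\cdot)$ is affine in each argument,
$\E\,\CAL(\bu;\bU_t)=\E H(\bu)=F(\nu)$. The $U_{t,i}$ are i.i.d.\ with law
$\nu+t\sigma$. Thus $\E R_t=W(t)$, and $W$ is nonnegative and nondecreasing.

Weighting by $e^{\beta|S_t|}$ changes only the probability that an index is
revealed, from $t$ to $t''=te^\beta/(1+t(e^\beta-1))\le2t$. So the left side of
\eqref{eq:rate} equals $(1+t(e^\beta-1))^nW(t'')$. Finally,
$e^\beta-1\le2\beta$.
\end{proof}

Fix $\delta\in[\alpha,1]$. By \eqref{eq:a}, the factor that sample $i$
contributes to $h_\delta$ has mean one given $u_i$. Weighting by $h_\delta$
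therefore gives a probability measure under which the samples are still i.i.d.\
and $u_i\sim\nu$. Let $\tnu$ be the law of $U_{\delta,i}$ under this tilted
measure. Explicitly,
\begin{equation}
\label{eq:tnu}
 \tnu(B)=(1-\delta)\nu(B)+\int\sum_zq_u(z)\bigl(\delta+a_u(z)\bigr)\ind{u^z\in B}\,\nu(du).
\end{equation}

\begin{lemma}
\label{lem:tilt}
There is a signal that determines the report of $f$ and whose posterior has law
$\tnu$. In particular, $\tnu$ has mean $\pi$. Moreover,
\begin{equation}
\label{eq:identity}
 \CAL[f]=F(\tnu)+\E[h_\delta R_\delta].
\end{equation}
\end{lemma}

\begin{proof}
Under the tilted measure, \eqref{eq:a} shows that $U_{\delta,i}$ has conditional
mean $p(u_i)$ given $u_i$. Draw $y_i\sim U_{\delta,i}$. Then $(u_i,y_i)$ has the
law of $(f(x),y)$, and $(u_i,U_{\delta,i})$ is the required signal. It also
follows that $\E[h_\delta\,\CAL(\bu;\bU_\delta)]=\CAL[f]$. By definition,
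$\E[h_\delta H(\bU_\delta)]=F(\tnu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exchange}}

Lemmas~\ref{lem:garble} and~\ref{lem:tilt} give
$F(\tnu)\le\CAL[\bar f]\le\CAL[f]$. By \eqref{eq:identity}, the theorem follows
from the next lemma.

\begin{lemma}
\label{lem:stop}
Suppose that $n\alpha\ge1$, $J\ge1$, $\delta=32J^2n\alpha^2$ and
$2^{J+1}\delta\le1$. Then $\E[h_\delta R_\delta]$ is at most the right side of
\eqref{eq:exchange}.
\end{lemma}

\begin{proof}
Note that $\delta\ge\alpha$. Let $t_j=2^j\delta$ for $0\le j\le J$. In this
proof, a subscript $j$ on $S,Z,R,h$ stands for $t_j$.

\emph{Step 1: the weights form a reverse martingale.}
Let $j\ge1$. Given $Z_j,\dots,Z_J$, the set $S_{j-1}$ contains each element of
$S_j$ independently with probability $1/2$. Put $x_i=a_{u_i}(z_i)/t_j$, so that
$|x_i|\le\alpha/t_j\le1/2$. Let $\varsigma_i=1$ if $i\in S_{j-1}$ and
$\varsigma_i=-1$ otherwise. Then
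\[
 \frac{h_{j-1}}{h_j}=\prod_{i\in S_j}\Bigl(1+\varsigma_i\frac{x_i}{1+x_i}\Bigr).
\]
The conditional mean of this product is one. Iterating gives
\begin{equation}
\label{eq:reverse}
 \E[h_0\mid Z_j,\dots,Z_J]=h_j\qquad(0\le j\le J).
\end{equation}
Using $1+v\le e^v$, $\cosh v\le e^{v^2/2}$ and $|x_i/(1+x_i)|\le2\alpha/t_j$, we
also get, for $j\ge1$ and $m\ge1$,
\begin{equation}
\label{eq:moment}
 \E\bigl[(h_{j-1}/h_j)^m\mid Z_j\bigr]\le\exp\bigl(2m^2\alpha^2|S_j|/t_j^2\bigr).
\end{equation}

\emph{Step 2: stop when the weight is bounded.}
Let $\tau$ be the first $j\in\{0,\dots,J\}$ with $h_j\le e^{2-j/J}$, and let
$\tau=\infty$ if there is none. This is a stopping time for the increasing
filtration. The weight $h_0$ is nonnegative and determined by $Z_0$. Optional
stopping at $\min\{\tau,J\}$, together with $R_J\le1$, gives
\begin{equation}
\label{eq:optional}
 \E[h_0R_0]\le\sum_{j=0}^J\E\bigl[h_0\ind{\tau=j}R_j\bigr]+\E\bigl[h_0\ind{\tau=\infty}\bigr].
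\end{equation}
The term $j=0$ is at most $e^2W(\delta)\le e^4e^{-2}W(2\delta)$.

\emph{Step 3: the terms with $j\ge1$.}
If $\tau=j$, then the event
$E_j=\{h_j\le e^2,\ h_{j-1}/h_j>e^{1/J}\}$ occurs. Both $E_j$ and $R_j$ are
determined by $(Z_{j-1},Z_j)$. By \eqref{eq:reverse} and \eqref{eq:moment}, for
every $m\ge1$,
\begin{align*}
 \E\bigl[h_0\ind{\tau=j}R_j\bigr]
 &\le\E\bigl[h_{j-1}\ind{E_j}R_j\bigr]\\
 &\le e^{2-(m-1)/J}\,\E\bigl[(h_{j-1}/h_j)^mR_j\bigr]
 \le e^{3-m/J}\,\E\bigl[e^{\beta|S_j|}R_j\bigr],
\end{align*}
where $\beta=2m^2\alpha^2/t_j^2$. Choose $m=t_j/(8Jn\alpha^2)=4J\cdot2^j$. Then
$\beta=1/(32J^2n^2\alpha^2)\le\log2$ and $2nt_j\beta=m/(2J)=2^{j+1}$. By
\eqref{eq:rate}, the term is at most $e^3e^{-2^{j+1}}W(2^{j+1}\delta)$.

\emph{Step 4: the last term.}
Take $m=t_J/(8Jn\alpha^2)=4J\cdot2^J\ge8$, so that $m\alpha/t_J\le1$. The
variables $a_{u_i}(z_i)$ have mean zero, and $e^v\le1+v+v^2$ for $|v|\le1$.
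Hence
\[
 \E h_J^m\le\bigl(1+t_J(m\alpha/t_J)^2\bigr)^n\le e^{m/(8J)}.
\]
If $\tau=\infty$, then $h_J>e$. By \eqref{eq:reverse}, the last term of
\eqref{eq:optional} is at most
\[
 \E\bigl[h_J\ind{h_J>e}\bigr]\le e^{1-m}\,\E h_J^m\le e^{-m/2}\le e^{-2^{J+1}}.
\]
Substituting these bounds into \eqref{eq:optional} proves the lemma.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:loss}}

Use the identity channel, so that $K=1$. Then
$W(t)=-\lambda t\int H_0\,d\sigma\le\lambda t$. Let $J\ge1$ be the least integer
with $2^{J+1}\ge(d+1)\log n$. Then $J=O_d(\log\log n)$ and
$e^{-2^{J+1}}\le\lambda/n\le\lambda n\eps^2$. Since $n\eps^2\le1/\log^2n$, the
condition $2^{J+1}\delta\le1$ holds for large $n$. Theorem~\ref{thm:exchange}
gives $\CAL[f]\le\lambda\E H_0(\bar f(x))+O(\lambda J^2n\eps^2)$.
Lemma~\ref{lem:garble} gives $\CAL[g]\ge\lambda\E H_0(\bar g(x))$. \qed

\section{Proofs for Section~\ref{sec:order}}

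\subsection{Proof of Theorem~\ref{thm:stable}}
\label{app:stable}

Fix a truthful error and a $K$-channel with $\nu^+\le K\nu$. We keep the
notation of Appendix~\ref{app:tilt}, with a rate $\delta\in[\alpha,1/2]$ to be
chosen. By regularity and \eqref{eq:tnu},
\begin{equation}
\label{eq:density}
 \Bigl|\frac{d\sigma}{d\nu}\Bigr|\le K,\qquad
 \Bigl|\frac{d\tnu}{d\nu}-1\Bigr|\le2K\delta,\qquad
 \tnu\ge\frac\nu2 .
\end{equation}
Define the marginal value of information at a law $\mu$ by
\[
 G(\mu):=\int D\,d\mu^{\otimes n},\qquad
 D(\bu):=-\sum_{i=1}^n\int H(u_1,\dots,u_{i-1},v,u_{i+1},\dots,u_n)\,\sigma(dv).
\]
The law $\nu^+$ is a mean-preserving spread of $\nu$. Since $H$ is concave in
each argument and takes values in $[0,1]$, we have $0\le D\le n$. The product
rule gives $\frac d{dt}F(\mu+t\sigma)=-G(\mu+t\sigma)$. In particular,
\begin{equation}
\label{eq:W}
 W(t)=\int_0^tG(\nu+t'\sigma)\,dt'.
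\end{equation}
The next lemma converts the margin into a multiple of $G$.

\begin{lemma}
\label{lem:margin}
Let $0<s\le\gamma/(2K)$. Then $\tnu-s\sigma$ is a probability measure and
$\CAL[g]\ge F(\tnu-s\sigma)$. Moreover, there is a probability measure $\mu^*$
with $|d\mu^*/d\nu-1|\le K(2\delta+s)$ such that
\begin{equation}
\label{eq:master}
 \CAL[f]-\CAL[g]\le\E[h_\delta R_\delta]-s\,G(\mu^*).
\end{equation}
\end{lemma}

\begin{proof}
For $0\le t\le s$, let $\mu_t=\tnu-t\sigma$. By \eqref{eq:density},
$t\sigma\le sK\nu\le\gamma\tnu$. The signed measure $\sigma$ has mass zero and
mean zero. So $\mu_t=(1-\gamma)\tnu+\gamma\mu_t'$ for a probability measure
$\mu_t'$ with mean $\pi$.

Erase the signal of Lemma~\ref{lem:tilt} with probability $\gamma$. The
resulting posterior has law
$\mu^\circ=(1-\gamma)\tnu+\gamma\,\mathrm{Dirac}(\pi)$. Since
$f\succeq_\gamma g$, the erased signal suffices to simulate $g$, and
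Lemma~\ref{lem:garble} gives $\CAL[g]\ge F(\mu^\circ)$. The law $\mu_s$ is a
mean-preserving spread of $\mu^\circ$. Jensen's inequality in each argument of
$H$ gives $F(\mu^\circ)\ge F(\mu_s)$.

By the mean value theorem, $F(\mu_s)=F(\tnu)+sG(\mu_{t^*})$ for some
$t^*\in[0,s]$. Take $\mu^*=\mu_{t^*}$ and use \eqref{eq:identity} and
\eqref{eq:density}.
\end{proof}

Because $D$ is nonnegative, $G$ varies slowly on a multiplicative scale.

\begin{lemma}
\label{lem:change}
Let $\mu,\mu'$ be probability measures whose densities with respect to $\nu$ lie
in $[1-b,1+b]$, where $b\le1/2$. Then $G(\mu)\le e^{4nb}G(\mu')$. For every
$L>0$,
\[
 G(\mu)\le\exp\bigl(16nb^2+6b\sqrt{nL}\bigr)\,G(\mu')+ne^{-L}.
\]
\end{lemma}

\begin{proof}
The ratio $\varrho=d\mu/d\mu'$ satisfies $|\varrho-1|\le4b$ and
$|\log\varrho|\le4b$. This gives the first claim. Next,
$\E_\mu\log\varrho\le\E_{\mu'}(\varrho-1)^2\le16b^2$. By Hoeffding's inequality,
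the event $\sum_i\log\varrho(u_i)>16nb^2+6b\sqrt{nL}$ has
$\mu^{\otimes n}$-probability at most $e^{-L}$. Bound $D$ by $n$ on this event,
and change measure on its complement.
\end{proof}

\begin{proof}[Proof of part (a)]
Choose the integer $J\ge1$ with $L\le2^{J+1}<2L$. Put $\delta=32J^2n\alpha^2$
and $s=100\delta$. Since $J\le\log_2L$, the hypothesis gives
\[
 K\delta\le10^{-3}\min\{\gamma,(nL)^{-1/2}\}.
\]
Thus $\delta\le1/2$ and $s\le\gamma/(2K)$. Since $n\alpha\ge1$, we have
$\delta\ge\alpha\ge1/n$, and the display implies $L\le n$. Let $\mu^*$ be given
by Lemma~\ref{lem:margin}.

Fix $1\le j\le J+1$ and $0\le t\le2^j\delta$. The densities of $\nu+t\sigma$ and
$\mu^*$ with respect to $\nu$ differ from one by at most
\[
 b_j:=51\cdot2^jK\delta\le\frac{0.051\cdot2^j}{\sqrt{nL}}\le\frac12 .
\]
In particular, $2^{J+1}\delta\le1$. Using $2^j\le2L$, we find
\[
 16nb_j^2+6b_j\sqrt{nL}\le(0.09+0.31)\,2^j\le2^{j-1}.
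\]
Lemma~\ref{lem:change} and \eqref{eq:W} now give
\[
 W(2^j\delta)\le2^j\delta\bigl(e^{2^{j-1}}G(\mu^*)+ne^{-L}\bigr).
\]
Insert this into Lemma~\ref{lem:stop}. Since
$\sum_{j\ge1}2^je^{-2^{j-1}}\le3/2$ and $\sum_{j\ge1}2^je^{-2^j}\le1/2$,
\[
 \E[h_\delta R_\delta]
 \le\tfrac32e^4\delta\,G(\mu^*)+\bigl(\tfrac12e^4n\delta+1\bigr)e^{-L}
 \le s\,G(\mu^*)+2\sqrt n\,e^{-L}.
\]
The claim follows from \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of part (b)]
Put $\delta=\alpha$ and $s=8\delta$. Then
$K\delta\le10^{-2}\min\{\gamma,1/n\}$, so Lemma~\ref{lem:margin} applies. Since
$h_\delta\le2^{|S_\delta|}$, inequality \eqref{eq:rate} gives
$\E[h_\delta R_\delta]\le2W(2\delta)$. The first bound of
Lemma~\ref{lem:change}, with $b=10K\delta$, gives
$G(\nu+t\sigma)\le2G(\mu^*)$ for $t\le2\delta$. So
$\E[h_\delta R_\delta]\le8\delta\,G(\mu^*)$ by \eqref{eq:W}, and the right side
of \eqref{eq:master} is nonpositive.
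\end{proof}

\begin{proof}[Proof of part (c)]
We may assume $4K^4n\eps^2\le1$, since otherwise the bound exceeds one. We first
record a midpoint estimate. Let $P$ and $P_\pm=(1\pm\phi)P$ be probability
measures with $|\phi|\le b$ and $nb^2\le1$. For any function $\Psi$ of $n$
samples with values in $[0,1]$,
\begin{equation}
\label{eq:mid}
 \bigl|\E_{P_+^{\otimes n}}\Psi+\E_{P_-^{\otimes n}}\Psi-2\E_{P^{\otimes n}}\Psi\bigr|\le2nb^2 .
\end{equation}
Indeed, $\prod_i(1+\phi_i)+\prod_i(1-\phi_i)-2$ is twice the sum of
$\prod_{i\in I}\phi_i$ over the nonempty sets $I$ of even size. These products
are orthogonal under $P^{\otimes n}$. So the expression has $L^2$ norm at most
$2\sqrt{\cosh(nb^2)-1}\le2nb^2$.

Put $\delta=\alpha\le1/4$ and $s=2\delta\le\gamma/(2K)$. Let $f^-$ denote the
joint law with reports $u\sim\nu$ and labels drawn from $2u-p(u)$. It is
$\eps$-calibrated, and its tilt is $-a_u$. Let $\tnu^-$ be its measure in
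\eqref{eq:tnu}. Then $\tnu+\tnu^-=2\nu+2\delta\sigma$, so $\nu$ is the midpoint
of $\tnu^-$ and $\tnu-s\sigma$. Apply \eqref{eq:mid} first to the joint laws of
report and label, with $b=\eps$. Then apply it to the laws of reports, with
$\Psi=H$ and $b=2K\delta$. This gives
\[
 \CAL[f]+\CAL[f^-]\le2F(\nu)+2n\eps^2
 \le F(\tnu^-)+F(\tnu-s\sigma)+10K^4n\eps^2 .
\]
Finally, $F(\tnu^-)\le\CAL[f^-]$ by \eqref{eq:identity}, and
$F(\tnu-s\sigma)\le\CAL[g]$ by Lemma~\ref{lem:margin}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reverse}}
\label{app:reverse}

We use the notation $\hat u,\hat y,\chi$ of Example~\ref{ex:signed}. Set
\[
 \omega=\frac1{10}\min\Bigl\{\frac1{\sqrt n},\frac1{n\eta}\Bigr\},\qquad
 \beta=(n\omega\eta)^2=\frac{\min\{n\eta^2,1\}}{100}.
\]
For $q\in[0,1]$, write $1-q+qe^{\ii\omega}=e^{-v(q)+\ii\theta(q)}$ with
$\theta(q)\in[0,\omega]$. Then
$e^{-2v(q)}=1-2q(1-q)(1-\cos\omega)\in[0.99,1]$. Differentiation gives
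$\theta'=e^{2v}\sin\omega$ and $v'=e^{2v}(1-2q)(1-\cos\omega)$. Therefore
\begin{equation}
\label{eq:vtheta}
 \omega/2\le\theta'\le2\omega,\qquad |v'|\le\omega^2,\qquad 0\le v\le\omega^2 .
\end{equation}
Let $V(\bu)=\sum_iv(\hat u_i)$, which lies in $[0,0.01]$.

\emph{Step 1: a family of truthful errors.}
For $\rho\ge0$, define a payoff $\Pi_\rho$ and an error $T_\rho$ by
\[
 \Pi_\rho(\bu;\by)=
 \begin{cases}
  \cos\bigl(\sum_i\chi(u_i)(\omega\hat y_i-\theta(\hat u_i))\bigr),&V(\bu)\le\rho,\\
  e^{-\rho},&V(\bu)>\rho,
 \end{cases}
 \qquad T_\rho=\frac{1-\Pi_\rho}2\in[0,1].
\]
For independent $y_i\sim p_i$, the cosine has expectation
$e^{-V(\bp)}\cos\Theta$, where
\[
 \Theta=\sum_i\chi(u_i)\bigl(\theta(\hat p_i)-\theta(\hat u_i)\bigr).
\]
No report has expected payoff above $\max\{e^{-V(\bp)},e^{-\rho}\}$, and the
report $\bp$ attains this value. So $T_\rho$ is truthful, and every calibrated
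$g$ has expected payoff at least $e^{-\rho}$.

From now on, let $u_i\sim\nu$ be i.i.d., and let $p_i=p(u_i)$ and
$d_i=|\hat p_i-\hat u_i|$. Then $\E d_i=\eta$ and $\Theta=\sum_i\psi_i$, where
$\psi_i=|\theta(\hat p_i)-\theta(\hat u_i)|\in[\omega d_i/2,\,2\omega d_i]$. For
every calibrated $g$,
\begin{equation}
\label{eq:r}
 2\bigl(T_\rho[f]-T_\rho[g]\bigr)\ge
 r(\rho):=\E\Bigl[\ind{V(\bu)\le\rho}\bigl(e^{-\rho}-e^{-V(\bp)}\cos\Theta\bigr)\Bigr].
\end{equation}
It remains to find a $\rho$ for which $r(\rho)$ is large.

\emph{Step 2: averaging over $\rho$.}
Let $\Lambda=400/\beta$ and $\lambda=\Lambda-1$. By Fubini's theorem and
independence,
\begin{equation}
\label{eq:laplace}
 \int_0^\infty\lambda e^{-\lambda\rho}r(\rho)\,d\rho
 =M^n\Bigl(\frac\lambda\Lambda-\operatorname{Re}(\zeta^n)\Bigr),
\end{equation}
where
\[
 M=\E e^{-\Lambda v(\hat u_1)},\qquad
 \zeta=\E\Bigl[\frac{e^{-\Lambda v(\hat u_1)}}M\;e^{v(\hat u_1)-v(\hat p_1)}\;e^{\ii\psi_1}\Bigr].
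\]
Since $\Lambda\omega^2=400/(n\eta)^2\le\log2$, the first factor in $\zeta$ is a
probability density with values in $[1/2,2]$. By \eqref{eq:vtheta}, the second
factor lies in $[0.99,1.02]$ and is at most $1+2\omega^2d_1$. Also,
$0\le\psi_1\le0.2$. It follows that
\[
 |\zeta|\le1+4\omega^2\eta,\qquad
 0.97\le\operatorname{Re}\zeta\le1.02,\qquad
 0.24\,\omega\eta\le\operatorname{Im}\zeta\le4.1\,\omega\eta .
\]
Hence $\omega\eta/5\le\arg\zeta\le5\omega\eta$, and so
$\sqrt\beta/5\le n\arg\zeta\le1/2$. Using $\cos t\le e^{-t^2/2}$ on $[0,1/2]$
and $n\eta\ge400$, we get
\[
 \operatorname{Re}(\zeta^n)\le\exp\Bigl(\frac{4\beta}{n\eta}-\frac\beta{50}\Bigr)
 \le e^{-\beta/100}\le1-\frac\beta{200}.
\]
As $\lambda/\Lambda=1-\beta/400$, the bracket in \eqref{eq:laplace} is at least
$\beta/400$. Let $\bar V=\E V(\bu)$. Jensen's inequality gives
$M^n\ge e^{-\Lambda\bar V}\ge e^{-\lambda\bar V}/2$. The substitution
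$\rho=\bar V-t/\lambda$ now yields
\begin{equation}
\label{eq:average}
 \int_{-\infty}^{\lambda\bar V}e^t\,r(\bar V-t/\lambda)\,dt\ge\frac\beta{800}.
\end{equation}

\emph{Step 3: removing the tail.}
Let $S=\sum_id_i$. On the event $V(\bu)\le\rho$,
\[
 e^{-\rho}-e^{-V(\bp)}\cos\Theta\le|V(\bu)-V(\bp)|+\Theta^2/2\le\omega^2(S+2S^2).
\]
The $d_i$ are independent and lie in $[0,1]$, and $n\eta\ge1$. Expanding the
powers gives $\E S^2\le2(n\eta)^2$ and $\E S^4\le15(n\eta)^4$. So the right side
has $L^2$ norm at most $10\beta$. Put
\[
 B=n\Lambda^2\omega^4=\frac{400^2}{n^3\eta^4}.
\]
For $t\ge0$, Hoeffding's inequality gives
$\Pr[V(\bu)\le\bar V-t/\lambda]\le e^{-2t^2/B}$. By Cauchy--Schwarz,
\[
 r(\bar V-t/\lambda)\le10\beta\,e^{-t^2/B}\qquad(0\le t\le\lambda\bar V).
\]
Let $t_0=2B+10$. For $t\ge t_0$ we have $t-t^2/B\le-t$, so these values of $t$
contribute at most $10\beta e^{-10}<\beta/1600$ to \eqref{eq:average}. The other
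values contribute more than $\beta/1600$. Since
$\int_{-\infty}^{t_0}e^t\,dt=e^{t_0}$, some $\rho\ge0$ satisfies
\[
 r(\rho)\ge\frac{\beta}{1600}\,e^{-2B-10}.
\]
By \eqref{eq:r}, the error $T=T_\rho$ proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:law}}

For large $C$, we have $\eta(f)\ge\kappa\eps\ge400/n$ in the first two regimes.
The lower bounds follow from Theorem~\ref{thm:reverse}, whose bound is
increasing in $\eta$.

The first upper bound follows from Theorem~\ref{thm:stable}(c) and $\Rev_n\le1$.
If the hypothesis of that part fails, then $\eps>\gamma/(4K^2)$, and the bound
$\Rev_n\le1$ suffices.

For the second upper bound, note that $X\ge1$. Take $L=c'X/\log^4(2X)$ for a
small constant $c'>0$. If $L<4$, the bound holds trivially for large $C$.
Otherwise $4\le L\le2X$, so
\[
 K^3n\eps^2\log^2L\cdot\sqrt{nL}=K^3\sqrt{L\log^4L/X}\le K^3\sqrt{c'}\le10^{-5}\gamma .
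\]
Since $\gamma(nL)^{-1/2}\le\min\{\gamma,(nL)^{-1/2}\}$,
Theorem~\ref{thm:stable}(a) applies. The last claim is
Theorem~\ref{thm:stable}(b). \qed

\end{document}
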